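# How Cheap Can Comparison Be? Monopoly Prices and the Threat of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm may forgo a price cut because of what buyers would learn from the resulting purchases. Lukyanov and Azova establish this in a duopoly where comparison costs about 30 percent of the price. We determine how small that cost can be in their market with an even prior, no switching costs, infrequent repricing, and an arbitrary symmetric signal. For every small comparison cost, a three-valued signal lets sufficiently patient firms keep the monopoly price forever, on any finite menu containing it. Nobody compares, although a small cut would almost double current revenue. If quality is redrawn for each buyer or the signal is removed, prices on fine menus fall to the order of the comparison cost in every equilibrium. Our main result is a lower bound with a matching construction. As the discount rate per arrival $r$ tends to zero, the least cost at which one signal supports silent monopoly pricing on all finite menus containing that price is $r\exp\{(1+o(1))\sqrt{2\log(1/r)}\}$.

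## 1 Introduction

When two products look alike and their prices are posted, a small cost of considering the other seller should protect only a small margin. A discount slightly above that cost brings over the rival's customers. But customers who come for the discount may also discover something about quality, and later buyers see what they choose. Eventually the market goes to the better product, whichever firm offered the discount. The discounter gains a temporary lead and gives up margin for as long as its price stays in place.

Lukyanov and Azova (2026a) show that learning of this kind can deter a cut in equilibrium. In their example, comparison costs $0.3$ at prices near one, consumers also face switching costs, and the featured cut raises current revenue by about four percent. The same prices remain an equilibrium when the private signal is removed. This leaves open whether learning can sustain high prices when other frictions are small.

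This paper studies that question. We retain their product values, hidden defaults, comparison technology, and Poisson repricing. We remove switching costs, start from an even prior, and allow any signal that treats the products symmetrically. We ask when both firms can permanently charge buyers' full expected value while nobody compares.

Our first result shows that arbitrarily small comparison costs suffice if firms are patient and reprice rarely. The signal occasionally reveals quality and otherwise says nothing. Here learning accounts for almost the entire price. In both of Lukyanov and Azova's control economies, every equilibrium on a fine menu eventually has prices of at most six times the comparison cost.

We next ask how small the cost can be for a given discount rate per arrival $r$. A signal must be weak enough that nobody pays for it at equal prices, yet strong enough to erase a discounter's lead quickly. The first example uses a cost of order $\sqrt r$. Our second result reduces this to nearly $r$, using a signal with many levels of strength. Our third shows that no symmetric signal does essentially better. The least cost is $r^{1-o(1)}$, but it exceeds $r$ by more than any power of $\log(1/r)$.

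The closest work is Lukyanov and Azova (2026a), from which we also take the method of bounding deviations and completing an equilibrium. A later version (Lukyanov and Azova, 2026b) obtains deterrence in a two-buyer game and allows small comparison fees. Its construction relies on loyal customers and on effective switching costs above the list price. Here the fee is the only friction on the buyers' side.

Diamond (1971) obtains monopoly prices with small search costs because buyers cannot see a cut. With visible prices, small costs of changing seller lead instead to undercutting, as in Shilony (1977). Armstrong and Zhou (2022) design consumers' signals to limit undercutting in a static market. Our signal is never observed in equilibrium and works through later buyers. Caminal and Vives (1996), Bose et al. (2006), and Arieli, Koren, and Smorodinsky (2022) study pricing and social learning when sellers revise prices each period.

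After a cut, beliefs follow a version of the process in Smith and Sørensen (2000). Hann-Caruthers, Martynov, and Tamuz (2018) and Rosenberg and Vieille (2019) relate the speed of such learning to the signal's tails. We need a different quantity: how much cumulative demand a small initial lead delivers, subject to a limit on the private value of the signal.

Section 2 describes the market. Section 3 gives the example, Section 4 determines the least cost, and Section 5 concludes. The appendices contain the proofs, none of which uses numerical computation.

## 2 Environment

### 2.1 Quality, consumers, and signals

Firms $A$ and $B$ produce at zero cost. Product values are $(1.5,0.5)$ in state $A$ and $(0.5,1.5)$ in state $B$. The state is fixed and unknown, and both states are equally likely.

Consumers with unit demand arrive at Poisson rate $\lambda$. Each has an independent, privately known default, equally likely to be either firm. She may buy her default or exit with payoff zero. Alternatively, she may pay $c>0$ to obtain a private signal and access to both products, retaining the option to exit. She compares only when this is strictly better. Other ties favor purchase and the default. Prices and final choices are public; defaults, comparison decisions, and signals are not.

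Signals $s\in[-1,1]$ are conditionally independent, with law $(1+s)\nu(ds)$ in state $B$ and $(1-s)\nu(ds)$ in state $A$. The probability measure $\nu$ is symmetric about zero. Every experiment that is invariant under exchanging the products has this form, with $(1+s)/2$ the posterior at an even prior. Write $\eta=\int|s|\,d\nu$. Lukyanov and Azova's signal is $s=\pm1/2$.

### 2.2 Prices and equilibrium

Each firm may reset its price at the times of an independent Poisson clock of rate $\alpha>0$, choosing from a common finite menu. Firms discount at rate $\rho$. Values are normalized so that a constant revenue $u$ per arrival is worth $u$. Put
$$r=\rho/\lambda,\qquad \delta=1/(1+r),\qquad L=\log(1/r).$$
In an equilibrium, strategies may depend on the public history and are optimal at every reset. The equilibria we construct are stationary Markov.

No sale occurs above price $1.5$, and the next reset arrives at rate $2\alpha$. Whatever the continuation, a firm's value therefore differs from its value with both prices frozen forever by at most
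$$1.5\cdot\frac{2\alpha}{\rho+2\alpha}\le\frac{3\alpha}{\rho}.\tag{1}$$

The market starts at the even prior with both prices equal to $1$. We call this the monopoly price, since it extracts a default customer's whole expected value. The pair $(c,\nu)$ *supports silent monopoly pricing* if:

- nobody compares at the initial state; and
- for every finite menu containing $1$ and all sufficiently small $\alpha$, some equilibrium keeps both prices at $1$ forever.

Each firm then earns $1/2$. Let $c^*(r)$ be the infimum of the costs for which some $\nu$ has this property.

### 2.3 The public lead after a cut

Freeze prices at $p_A\le1$ and $p_B=p_A-d$, where $0<d\le2/3$. If $m$ is the public probability of state $B$, define the *lead*
$$y=\frac{m(1+d)-(1-m)(1-d)}{m(1+d)+(1-m)(1-d)}.$$
It starts at $d$ and is positive exactly when $B$ offers more expected surplus. Call the firm offering more the leader. Appendix A.1 proves the following for $\eta\le2c$ and $y\ne0$.

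- **(F1)** The leader's default customers buy from it without comparing.
- **(F2)** Call the market *active* if the other customers compare. It is active whenever $|y|>6c$. If it is active at a positive lead, it is active at every larger lead.
- **(F3)** A consumer who compares buys $B$ if $y+s>0$, buys $A$ if $y+s<0$, and buys her default otherwise.

Let $\tilde{\mathbb E}$ denote expectation when behavior is unchanged but state $B$ has prior probability $(1+d)/2$. Under this prior its posterior probability is $(1+y)/2$, so the lead is a martingale. For $y>0$ define
$$N(y)=\tfrac12\nu([y,1]),\qquad T(y)=\int_y^1N(t)\,dt,$$
$$n(y)=\tfrac12\int_{[y,1]}(1-ys)\,\nu(ds)=(1-y^2)N(y)-yT(y).$$
Both $N$ and $n$ are nonincreasing and left-continuous, and $T(0)=\eta/4$.

At an active lead $y>0$, firm $A$ makes the next sale with reweighted probability $n(y)$. We call such a sale a *reversal*. By Bayes' rule, the lead moves to $-\ell(y)$ after a reversal and to $y^+$ otherwise, where
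$$\ell=\frac Tn,\qquad y^+=\frac{y+T}{1-n},\qquad y^+-y=n\,(y^++\ell).\tag{2}$$
Negative leads behave symmetrically. Since $n\le N\le1/4$ and $T(y)+yN(y)\le\min\{T(0),2T(y/2)\}$,
$$T(y)\le y^+-y\le\min\{c,\,3T(y/2)\},\qquad N(y)\le\frac c{2y}.\tag{3}$$

Number buyers $t=0,1,\dots$, and let $y_t$ be the lead facing buyer $t$. Put $X_t=1$ if she buys $B$ and $X_t=-1$ otherwise. Let $S_\theta$ be $B$'s expected market share in state $\theta$, with weights $(1-\delta)\delta^t$, and let $S=(S_A+S_B)/2$. The value of the frozen cut is $p_BS$, and
$$\Psi:=\tilde{\mathbb E}\sum_t(1-\delta)\delta^tX_t=2S-1+d\,(S_B-S_A).\tag{4}$$
At an active lead, $X_t=\operatorname{sgn}y_{t+1}$ unless $y_{t+1}=0$.

## 3 Monopoly prices with cheap comparison

### 3.1 The example

Following Lukyanov and Azova, we use two control economies. In one, quality is independently redrawn for each buyer. In the other, the fee buys access but no signal.

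**Proposition 1.** *Let $c\le1/10$, $r\le c^2/12$, and $\alpha\le c\rho/100$. Let the signal reveal the state with probability $c/2$ and otherwise be uninformative. On every finite menu containing $1$, there is a stationary Markov equilibrium in which both prices stay at $1$ and nobody compares. A cut to $1-c$ would raise current revenue from $1/2$ to $(1-c)(1-c/8)$.*

*Suppose also that the menu meets every closed subinterval of $[0,1]$ of length $c/4$. In every equilibrium of either control economy, almost surely both prices are at most $6c$ from some time onward.*

A cut attracts nobody unless it covers most of the comparison fee. Once it does, the rival's customers pay for access and receive the signal with it. If the discounter is better, it keeps the whole market. If it is worse, someone eventually finds out and buys from the rival, and all later buyers follow. Its long-run expected share is again one half, now at a lower price. The transition lasts on the order of $1/c$ arrivals and is worth on the order of $r/c$, against a lost margin of order $c$.

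### 3.2 What the signal changes

No symmetric binary signal can deliver this conclusion. If $s=\pm\sigma$, silence requires $\sigma\le2c$. By (F3), a cut slightly above $2c$ then wins every buyer and generates no information. Deterrence requires $c\ge1/4$, however patient the firms are. The signal in Proposition 1 has little private value because it is rarely informative, but it can overturn a cut when it is.

## 4 The least comparison cost

### 4.1 A signal that erases a lead

Conclusive news removes a small lead no faster than a large one. This is wasteful, because a small cut costs little and must be undone quickly.

**Proposition 2.** *For all sufficiently small $r$, a symmetric signal supports silent monopoly pricing at $c=rL^3e^{\sqrt{2L}}$. For every finite menu containing $1$ and every $\alpha\le c\rho/100$, the equilibrium can be taken to be stationary Markov.*

The construction divides leads into levels with upper ends $b_0>b_1>\cdots$. From level $k$, a reversal sends the lead to about $-b_k$, while uninterrupted sales carry it to about $b_k$. Because the lead is a martingale, a firm starting near zero is almost equally likely to leave the level ahead or behind. Its initial advantage has then been erased.

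Each such level multiplies $T$, and hence the required fee, by about $e$. Ignoring powers of $L$, we have $T\approx re^k$ on level $k$. Crossing that level takes about $b_k/T$ arrivals, which are worth $b_ke^{-k}$. This deters cuts down to $b_{k+1}\approx b_ke^{-k}$. About $\sqrt{2L}$ levels therefore reach the smallest effective cut. Appendix B gives the proof.

### 4.2 Why no symmetric signal does better

**Proposition 3.** *For every $\varepsilon>0$ and all sufficiently small $r$, every pair $(c,\nu)$ that supports silent monopoly pricing satisfies $c\ge r\exp\{(1-\varepsilon)\sqrt{2L}\}$. Together with Proposition 2,*
$$c^*(r)=r\exp\Big\{(1+o(1))\sqrt{2\log(1/r)}\Big\}\qquad\text{as }r\downarrow0.$$

The proof shows that the factor $e$ per level is unavoidable. Suppose $T$ falls by at most $e^\beta$ on an interval of leads $[a,b]$, where $\beta<1$. A maximum principle shows that deterrence then requires $b/a=O(L\,T(a)/r)$. Leads from almost $r$ up to a constant must be covered by such intervals, and adding their logarithmic lengths gives the bound. Appendix C supplies the argument, which needs no density or other regularity of $\nu$.

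### 4.3 The scope of the bound

The constructions require very infrequent repricing. They show that monopoly prices persist once installed, and make no claim of uniqueness or of convergence from other states.

The lower bound allows history-dependent strategies, but concerns slow repricing, where retaliation has negligible value. It requires one signal to deter all cuts, so it need not apply to a single coarse menu. It does not cover asymmetric signals, uneven priors, or switching costs.

## 5 Conclusion

With patient firms and slow repricing, the prospect of learning can sustain monopoly prices between apparently identical products whose prices are public and whose comparison is nearly free. Its power is limited by how fast purchases can erase a discounter's lead when no buyer values the signal enough to pay for it alone. In the symmetric market, Propositions 2 and 3 identify that limit, including the constant in the exponent.

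## Appendix A. Consumer choice and reset incentives

### A.1 Comparison at unequal prices

Write $z_+=\max\{z,0\}$. The expected surpluses are $u_B=\frac12+m-p_B$ and $u_A=\frac32-m-p_A$. Put
$$g=u_B-u_A=2m-1+d,\qquad w=1+d(2m-1)\ge\tfrac13,$$
so that $y=g/w$. At every belief $u_A+u_B\ge d$, so the better offer has surplus above $|g|/2$. The surplus difference after signal $s$, multiplied by that signal's density with respect to $\nu$, is $w(y+s)$. This proves (F3).

The gross gain from comparing for the leader's customer is $2wT(|y|)$. Convexity gives $T(|y|)\le(1-|y|)T(0)$, and
$$w(1-|y|)=2\min\{m(1+d),(1-m)(1-d)\}\le1.$$
Her gain is thus at most $\eta/2\le c$, proving (F1).

The other customer's gain is
$$\min\{|g|,u_{\rm leader}\}+2wT(|y|)\ge|y|/6.$$
For $y>0$, the first term has slope at least $1$ in $m$. The second equals $\int(sw-g)_+\,d\nu$ and has slope at least $-2\nu((0,1])\ge-1$. This proves (F2).

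At the even prior, a signal changes each surplus by $|s|/2$ in absolute value. At any prices, the gain of a consumer with default $j$ and rival $k$ therefore satisfies
$$u_k-(u_j)_+\ \le\ \text{gain}\ \le\ \big(u_k-(u_j)_+\big)_++\eta/2.\tag{A.1}$$

### A.2 From market shares to equilibrium

**Lemma A.** *(i) If $(c,\nu)$ supports silent monopoly pricing, then $\eta\le2c$, and $(1-d)S\le1/2$ for $p_A=1$ and every $d\in(0,2/3]$.*

*(ii) Let $\eta\le c\le1/10$. Suppose $S\le\frac12+\frac d4$ whenever $p_A\in[1-c/2,1]$, $d\in(0,2/3]$, and the market is initially active. Then, for every finite menu containing $1$ and every $\alpha\le c\rho/100$, a stationary Markov equilibrium keeps both prices at $1$ with no comparison.*

*Proof.* (i) The gain from comparing at the initial state is $\eta/2$. For the second claim, use the menu $\{1-d,1\}$, apply (1), and let $\alpha\downarrow0$.

(ii) Let $\mathcal C$ consist of the states with even belief and both prices in $[1-c/2,1]$. By (A.1), everyone buys her default without comparing in $\mathcal C$. Restrict resets there to price $1$.

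A discounted stochastic game with countably many states, finite action sets, and bounded rewards has a stationary profile that is an equilibrium from every state (Federgruen, 1978). This applies to the restricted game observed at event times, on the countable set of states reachable in the original game.

In $\mathcal C$, choosing $1$ yields $1/2$. Consider another price $p$ for $B$; the argument for $A$ is symmetric. A price in $[1-c/2,1)$ keeps the state in $\mathcal C$ and earns less until $B$'s next reset. For the remaining prices, the frozen values are as follows.

- If $p>1$, nobody compares by (A.1), and the value is zero.
- If $p<1-c/2$ and nobody compares, the value is $p/2\le\frac12-\frac c4$.
- If $d=p_A-p>2/3$, the value is below $1/3$.
- Otherwise the market is active, so $d>c/2$ by (A.1). The value is at most $(1-d)(\frac12+\frac d4)\le\frac12-\frac c8$.

Since $3\alpha/\rho<c/8$, bound (1) rules out each of these deviations. The one-step deviation principle completes the proof. ∎

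### A.3 The conclusive signal

In Proposition 1, $\eta=c/2$, so an initially active market has $d>3c/4$. By (F2) it stays active while $B$ sells. In state $A$, each buyer produces a reversal with probability $c/4$. The lead then becomes $-1$, and $B$ never sells again. Hence $S_A\le r/(r+c/4)$ and
$$S\le\tfrac12+\frac{2r}c\le\tfrac12+\frac c6\le\tfrac12+\frac d4.$$
Lemma A(ii) gives the equilibrium. The cut $d=c$ makes the market active, and $A$ then wins the first buyer with probability $c/8$. This gives the stated current revenue.

### A.4 The control economies

In both controls every buyer has the even prior, and $\eta\le c/2$. Let the resetting firm choose $p$, and let $z$ be the smaller of $1$ and its rival's price. Bound (A.1) gives four facts.

- If $p\le3c/4$, its share is at least $1/2$.
- If $p<z-c$, its share is at least $1-c/8$.
- If $p\ge z-3c/4$, its share is at most $1/2$.
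- If $p>z+c$, it sells only to its own default customers who learn that it is better. Its revenue is at most $1.5\cdot c/8=3c/16$.

A menu price in $[c/2,3c/4]$ earns at least $c/4$, and so beats every $p>z+c$ by at least $c/16$. If $z\ge5c$, a menu price in $[z-3c/2,z-5c/4]$ earns at least $z-7c/4$. Prices in $[z-3c/4,z+c]$ earn at most $(z+c)/2$, which is lower by at least $c/4$.

Both margins exceed $6\alpha/\rho$. By (1), every equilibrium reset price is therefore at most $\max\{6c,z-3c/4\}$. Each time both firms have reset, the higher price has either fallen by $3c/4$ or is at most $6c$. Once both prices are at most $6c$, they remain so. This completes the proof of Proposition 1.

## Appendix B. The construction

Throughout, $r$ is small, $c=rL^3e^{\sqrt{2L}}$, and implied constants are absolute.

### B.1 The signal

Put $b_k=e^{-k(k+1)/2}$ and $\omega_k=rL^2e^k$. Let $k^*$ be the largest $k$ with $b_k>6c$. Then $k^*\le\sqrt{2L}$, so $\omega_k\le c/L$ for $k\le k^*$, and $\sum_{k\le k^*}\omega_k/b_k=O(1/L)$.

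The levels are $I_k=(b_{k+1},b_k]$ for $k<k^*$ and $I_{k^*}=(0,b_{k^*}]$. Set $\ell_0=1$. For $k\ge1$ set $\ell_k=b_k+\omega_k$ and $W_k=(b_k,\ell_k]\subset I_{k-1}$.

Define a continuous function $T$ by $T(y)=rL(1-y)$ on $I_0$ and
$$-\frac{T'}T=\varphi_k(y):=\frac{1+\ell_ky}{\ell_k(1-y^2)}\qquad\text{on }I_k.$$
The formula on $I_0$ agrees with this equation. Let $N$ be minus the left derivative of $T$. It is nonincreasing within levels, because
$$\varphi_k^2-\varphi_k'=\frac{1-\ell_k^2}{\ell_k^2(1-y^2)^2}\ge0.$$
It jumps down at their boundaries, because $\ell_{k-1}>\ell_k$.

For $k\ge1$ we have $\int_{I_k}\varphi_k=1+O(e^{-k}+\omega_k/b_k)$. The errors have a bounded sum, so
$$T=\Theta(rLe^k)\quad\text{on }I_k,\qquad1\le k\le k^*.\tag{B.1}$$
In particular, $N(0+)=T(0)/\ell_{k^*}=O(L^{-2})$. Thus $\nu([y,1])=2N(y)$ defines a symmetric probability measure, with the remaining mass at zero. It has $\eta=4T(0)\le c$.

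On $I_k$ we have $n=T/\ell_k$, so a reversal leads exactly to $-\ell_k$. For $k\ge1$, also $y^+-y\le3T(y)\le\omega_k$, so uninterrupted sales leave $I_k$ through $W_k$.

The absolute lead never falls, and it exceeds $6c$ after any reversal. By (F2), an initially active market is active forever.

### B.2 The value of a lead

For the chain (2), put $\psi(y)=\tilde{\mathbb E}_y\sum_t(1-\delta)\delta^t\operatorname{sgn}y_t$. This function is odd, and for $y>0$,
$$\psi(y)=1-\delta+\delta\big[(1-n)\psi(y^+)-n\psi(\ell)\big].\tag{B.2}$$
We claim that $\psi(y)=(1+o(1))y$ uniformly on $[c/2,1]$. Define
$$h_k=\psi(\ell_k)/\ell_k,\qquad \xi_k=\sup_{y\in W_k}|\psi(y)-h_ky|.$$

On $I_0$, a reversal occurs only in state $A$, with probability $2rL$ per buyer. Hence $\psi(y)=y+(1-y)/(1+2L)$ there. It follows that $h_1=1+O(1/L)$ and $\xi_1=O(\omega_1)$.

Suppose $k\ge1$ and $0\le h_k\le2$, and put $\phi(y)=\psi(y)-h_ky$. Since $\phi(\ell_k)=0$, equations (2) and (B.2) give, on $I_k$,
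$$\phi(y)=(1-\delta)(1-h_ky)+\delta\,\frac{y+\ell_k}{y^++\ell_k}\,\phi(y^+).$$
Iterate along $z_0=y$, $z_{t+1}=z_t^+$ until the first time $\tau$ at which $z_\tau\in W_k$. This yields
$$|\phi(y)-(y+\ell_k)Q(y)|\le\xi_k,\qquad Q(y)=(1-\delta)\sum_{t<\tau}\delta^t\frac{1-h_kz_t}{z_t+\ell_k}.\tag{B.3}$$

Set $Q=0$ above $b_k$. The summands are positive and decreasing in $z_t$. The map $y\mapsto y^+$ is increasing on $I_k$, since
$$\frac{d}{dy}\log(y^++\ell_k)=\frac1{y+\ell_k}-\frac{N}{\ell_k(1-n)}>0.$$
Thus $Q$ is nonincreasing. Each step lowers $Q$ by at most $r/\ell_k$ and has length at least $T(b_k)$. Therefore, for $y\in I_k$ and $y'\ge y$,
$$0\le Q(y)-Q(y')\le\frac r{\ell_k}\Big(1+\frac{y'-y}{T(b_k)}\Big).\tag{B.4}$$
Taking $y'=\ell_k$ and using (B.1) gives $Q=O(e^{-k}/L)$. By (B.3),
$$\Big|\frac{\psi(y)}y-h_k\Big|\le\frac{\xi_k+O(b_{k+1}/L)}y\qquad(y\in I_k).\tag{B.5}$$

If $k<k^*$, bound (B.4) also shows that $(y+\ell_k)Q(y)$ varies by $O(\omega_{k+1})$ on $W_{k+1}$. Since
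$$\psi(y)-h_{k+1}y=\phi(y)-\phi(\ell_{k+1})+(h_{k+1}-h_k)(\ell_{k+1}-y),$$
we obtain
$$\xi_{k+1}\le2\xi_k+\big(O(1)+|h_{k+1}-h_k|\big)\omega_{k+1}.$$

The $\omega_k$ grow by the factor $e>2$. As long as $h_1,\dots,h_k\in[0,2]$, it follows that $\xi_k=O(\omega_k)=O(c/L)$, uniformly in $k$. Then (B.5) at $y=\ell_{k+1}$ gives $|h_{k+1}-h_k|=O(1/L)$. As $k^*\le\sqrt{2L}$, induction shows that $h_k=1+O(L^{-1/2})$ on every level.

Finally, any $y\ge c/2$ in $I_k$ satisfies $y\ge b_{k+1}/12$. Bound (B.5) now proves the claim.

### B.3 Deterrence

Consider an initially active market, so that $d>c/2$. Since $\psi(d)=1-\delta+\delta\Psi$, we have $\Psi\le\psi(d)=(1+o(1))d$.

By (2), the expected increase of $|y|$ in one step is $2T(|y|)\ge2rL(1-|y|)$. Hence $\tilde{\mathbb E}(1-|y_t|)\le(1-2rL)^t$. Buyer $t$ chooses the worse product with reweighted probability $\frac12\tilde{\mathbb E}(1-|y_{t+1}|)$. Summing over buyers gives
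$$\frac{1+d}2(1-S_B)+\frac{1-d}2S_A\le\frac1{2(1+2L)}.$$
For $d\le2/3$, this implies $S_B-S_A=1-O(1/L)$. By (4), $2S-1\le o(1)\,d$ uniformly. Lemma A(ii) proves Proposition 2.

## Appendix C. The lower bound

Let $(c,\nu)$ support silent monopoly pricing, and put $p_A=1$ and $\Lambda=c/r$. We may assume $\Lambda\le e^{2\sqrt L}$, since otherwise the bound holds. Fix $\beta\in(0,1)$ and set $a_0=re^{7\sqrt L}$. All estimates are for small $r$, uniformly in $(c,\nu)$. Constants depend at most on $\beta$.

### C.1 A minimum rate of reversals

After the cut $d=1/4$, the market is active until the first reversal. In either state, each buyer causes that reversal with probability at most $2N(1/4)$. Lemma A(i) gives
$$\tfrac13\le1-S\le\frac{2N(1/4)}{1-\delta}\le\frac{4N(1/4)}r.$$
Thus $N(1/4)\ge r/12$ and $n(1/4)\ge r/16$. Consequently
$$r/96\le T\le c/2\qquad\text{on }[0,1/8].\tag{C.1}$$
In particular, $\Lambda\ge1/48$, and $\bar y=\max\{y:n(y)\ge r^2\}$ lies in $[1/4,1)$.

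### C.2 One chain for all cuts

Near a zero lead, the decision to compare depends on $d$. We first show that this region can be ignored.

Let $x$ minimize $yT(y)$ on $[6c,1/8]$. By (C.1), $x=O(c\Lambda)=o(a_0)$. For $x<y\le1/8$,
$$xT(y)+xN(y)(y-x)\le xT(x)\le yT(y).$$
Hence $\ell(y)>T(y)/N(y)\ge x$.

Consider the chain that follows (2) while $x<|y|\le\bar y$ and otherwise stays put. It can enter $[-x,x]$ only by a reversal from a point with $1/8<|y|\le\bar y$ and $\ell(|y|)\le x$. Call such points *exposed*.

Follow a sequence $y,y^+,\dots$ through $(1/8,\bar y]$. Divide its points into $O(L)$ groups according to dyadic ranges $N\in(v,2v]$. If $z$ and $z'$ are the first and last exposed points of a group, then
$$v(z'-z)\le T(z)\le xn(z)\le2vx.$$
The steps starting in $[z,z']$ therefore have total length at most $2x+c$. By (2), each has length at least $n/8$. The sum of $n$ over all exposed points of the sequence is thus $O(xL)$.

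It follows that each uninterrupted stay in $(1/8,\bar y]$, or in its mirror image, ends in $[-x,x]$ with conditional probability $O(xL)$. Every stay after the first requires a reversal that ended the previous one. By (3), such reversals have probability at most $4c$ per buyer. The expected number of stays, discounted to their starting dates, is at most $1+4c/(1-\delta)=O(\Lambda)$. From any starting point outside $[-x,x]$, the entry time $\tau$ into that interval therefore satisfies
$$\tilde{\mathbb E}\,\delta^\tau=O(x\Lambda L)=O(r\Lambda^3L)=o(a_0).$$

Let $\psi$ now denote the expected discounted sign of this chain, with weights $(1-\delta)\delta^t$ and with the sign counted as zero on $[-x,x]$. Then $\psi=0$ on $[0,x]$, $\psi=1$ on $(\bar y,1]$, and (B.2) holds in between.

For a cut $d\in(x,1/2]$, the actual lead agrees with this chain until the chain stops, by (F2). Beyond $\bar y$, an actual reversal has probability below $r^2$ per buyer. Hence
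$$|\psi(d)-\Psi|=O(r+\tilde{\mathbb E}\,\delta^\tau).$$
Lemma A(i) and (4) give $\Psi\le d/(1-d)+d\le3d$. We conclude that
$$\psi(y)\le3y+a_0\qquad(0\le y\le1),\tag{C.2}$$
the cases $y\le x$ and $y>1/2$ being immediate.

### C.3 A maximum principle

Call a bounded function $f$ on $[0,1]$ a *subsolution* if
$$f(y^+)-f(y)\le n(y)\big[f(y^+)+f(\ell(y))\big]\qquad(x<y\le\bar y).$$
By (2), adding any multiple of $y$ preserves this property. The function $\psi$ is a subsolution, because (B.2) can be written
$$\psi(y^+)-\psi(y)=n\big[\psi(y^+)+\psi(\ell)\big]-r\big(1-\psi(y)\big).\tag{C.3}$$

The map $y\mapsto y^+$ is left-continuous and jumps only downward. On $[a_0/2,\bar y]$ it therefore takes every value in $[a_0,\bar y^+]$, and its steps are at least $r^2a_0/2$. Working backward from any $Y$ with $a_0\le u<Y\le\bar y^+$, we obtain a *run from $u$ to $Y$*:
$$u-c\le z_0\le u<z_1<\dots<z_J=Y,\qquad z_{j+1}=z_j^+,\qquad z_{J-1}\le\bar y.$$
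Write $n_j=n(z_j)$, $\ell_j=\ell(z_j)$, and $\Delta_j=z_{j+1}-z_j=n_j(z_{j+1}+\ell_j)$. Every subsolution satisfies
$$f(Y)\le f(z_0)+\sum_{j<J}n_j\big[f(z_{j+1})+f(\ell_j)\big].\tag{C.4}$$
If $Y\le1/8$, then
$$\sum_jn_j\le\sum_j\frac{\Delta_j}{\ell_j}\le\sum_j\frac{\Delta_jN(z_j)}{T(z_j)}\le\log\frac{T(u)}{T(Y)}+o(1).\tag{C.5}$$
For the last inequality, note that $\Delta_j/T(z_j)\le96\Lambda$ and $N(z_0)\le c/a_0$. Dropping $j=0$ and replacing $N(z_j)$ by $N(z_{j+1})$ changes the sum by $O(\Lambda c/a_0)=o(1)$, by telescoping. The resulting sum is at most $\int_u^YN/T$.

**Lemma C.** *There is a constant $K_\beta$ with the following property for small $r$. Let $a_0\le a<b\le1/8$ and $T(b)\ge e^{-\beta}T(a)$. If a subsolution satisfies $f\le M$ on $[0,a]$, where $M\ge0$, and $f\le0$ on $[b,1]$, then $f\le K_\beta M$ everywhere.*

*Proof.* For $a\le u\le v\le b$, let $P(u,v,K)$ denote the same assertion with $(u,v,K)$ in place of $(a,b,K_\beta)$. Clearly $P(a,a,1)$ holds. We enlarge the interval using overlaps, as in Schwarz's alternating method.

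*Step 1: if $\log(T(u)/T(v))\le1/5$, then $P(u,v,2)$ holds.* For a run from $u$ to $Y\le v$, bound (C.5) gives $\sum n_j\le1/4$. By (C.4), $\sup f_+\le M+\frac12\sup f_+$.

*Step 2: short extensions.* Fix $\beta'\in(\beta,1)$ and $\gamma>1$ with $\gamma\beta'<1$, and put $\vartheta=(1+\gamma\beta')/2<1$. Suppose $P(a,v,K)$ holds with $K\ge1$, and let $v\le v'\le\min\{\gamma v,b\}$.

Take a subsolution with $f\le M$ on $[0,a]$ and $f\le0$ on $[v',1]$. Put $H=\sup_{y\ge v}f_+(y)/y$. Applying $P(a,v,K)$ to $f-Hy$ gives $f\le KM+Hy$. For $Y\in[v,v']$ with $Y>a$, a run from $a$ to $Y$ then gives
$$f(Y)\le3KM+H\sum_jn_j\big(z_{j+1}+\ell_j\mathbf 1\{\ell_j<v'\}\big).$$
The $j$th summand equals $\Delta_j$ if $\ell_j<v'$. Otherwise it is at most $\Delta_j/2$, since $\ell_j\ge z_{j+1}$. By (C.5), the steps of the first kind have total length at most $\beta'v'\le\gamma\beta'Y$. The sum is therefore at most $\vartheta Y$.

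Thus $f(Y)\le3KM+\vartheta HY$ on $[v,v']$, the case $Y=a$ being trivial. Hence $H\le3KM/((1-\vartheta)v)$, and $P(a,v',K')$ holds with $K'=K(1+3\gamma/(1-\vartheta))$.

*Step 3: long extensions.* Suppose $P(a,u,K)$ holds and $\log(T(u)/T(v))\le1/5$. At most $\lceil\log4/\log\gamma\rceil$ applications of Step 2 give $P(a,\min\{4u,v\},K'')$, where $K''/K$ is bounded in terms of $\beta$.

If $v>4u$, take a subsolution with $f\le M$ on $[0,a]$ and $f\le0$ on $[v,1]$, and put $G=\sup_{[0,u]}f_+$. Step 1 gives $f\le2G$, so $f-Gy/(2u)\le0$ on $[4u,1]$. Therefore $f\le K''M+Gy/(2u)$, which implies $G\le K''M+G/2$. In either case $P(a,v,4K'')$ holds.

Divide $[a,b]$ into five intervals on each of which $\log T$ falls by at most $1/5$. Five applications of Step 3 prove the lemma. ∎

### C.4 Counting the scales

Let $a$ and $b$ satisfy the conditions of Lemma C. We show that
$$b/a=O\big(L\,T(a)/r\big).\tag{C.6}$$
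By (C.1), we may assume $b\ge4a$. Put $h=\sup_{[b,1]}\psi(y)/y\ge1$ and $f=\psi-hy$. By (C.2), $f\le4a$ on $[0,a]$. Lemma C therefore gives $f\le4K_\beta a$ everywhere.

Since $\psi(y)/y=1/y$ above $\bar y$, the supremum defining $h$ is approached within $[b,\bar y^+]$. Choose $Y$ in this interval with $f(Y)\ge-a$, and take a run from $a$ to $Y$. Along it,
$$\sum_jn_j\le\sum_j\Delta_j/z_{j+1}\le\log(1/z_0)\le L.$$
Summing (C.3) and subtracting the linear part by (2) gives
$$r\sum_{j<J}\big(1-\psi(z_j)\big)=f(z_0)-f(Y)+\sum_{j<J}n_j\big[f(z_{j+1})+f(\ell_j)\big]\le5a+8K_\beta aL.$$

Every term $1-\psi(z_j)$ is nonnegative, and by (C.2) it is at least $1/2$ when $z_j<b$. The steps starting in $[2a,b)$ cover a length of at least $b/4$. By (3), each has length at most $3T(a)$. The left side is therefore at least $rb/(24T(a))$, which proves (C.6).

Finally, choose $a_0<a_1<\dots<a_I=1/8$ so that $T(a_i)=e^{-i\beta}T(a_0)$ for $i<I$ and $T(a_I)\ge e^{-I\beta}T(a_0)$. By (C.1), $I=O(\sqrt L)$. Applying (C.6) to each interval gives
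$$\log(a_{i+1}/a_i)\le\log\Lambda-i\beta+O(\log L).$$
Adding these inequalities,
$$L-7\sqrt L-\log8\ \le\ I\log\Lambda-\frac{\beta I^2}2+O(\sqrt L\log L)\ \le\ \frac{\big((\log\Lambda)_+\big)^2}{2\beta}+o(L).$$
Thus $\log\Lambda\ge(1-o(1))\sqrt{2\beta L}$. Since $\beta<1$ was arbitrary, Proposition 3 follows.
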